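# Superresolution of Smooth Plane Sets from 2k + 1 X-Rays

Claude

*Autonomous unpublished manuscript*

Let $E$ be a bounded open plane set with $C^\infty$ boundary, and assume that all lines in some open range of directions meet $E$ in at most $k$ intervals. We prove that $2k+1$ X-rays, in directions from that range chosen according to $E$, determine $\chi_E$ among all densities $0\le x\le 1$. For small data errors, the $L_1$ error is at most a constant times the square root of the data error. The exponent is best possible, and for every $k$ there is such a set which no $2k$ X-rays determine.

## 1. INTRODUCTION

In the Markov moment problem, a density $0\le x\le1$ is to be recovered from its integrals against given weight functions [9]. Lewis [11], following Gamboa and Gassiat, explained why certain densities are recovered far better than the linear data would suggest. If a linear combination $F$ of the weights is positive on a set $E$ and negative off it, then
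$$\int(\chi_E-x)F=\int|\chi_E-x|\,|F|,$$
so the moments determine $\chi_E$. If moreover $\{|F|\le t\}$ has measure $O(t)$, then the $L_1$ error is at most of the order of the square root of the moment error.

This leaves the question, raised in [11], of recognizing the sets for which such an $F$ exists. On an interval, under the Haar condition, it is a matter of counting: $2k+1$ weights serve for any union of $k$ intervals. In the plane, polynomial or trigonometric weights give only the positivity sets of polynomials [13, 14], and no count of intervals describes these. We show that the one-dimensional count survives for smooth plane sets, with the same number $2k+1$, when each moment is replaced by an X-ray.

For a nonzero linear form $\ell$ on $\mathbb R^2$, the *X-ray* $X_\ell x$ is defined by
$$\int_{\mathbb R^2} f(\ell(s))\,x(s)\,ds=\int_{\mathbb R} f\,X_\ell x .$$
Up to a constant factor, it lists the integrals of $x$ over the level lines of $\ell$. Thus $N$ X-rays give a Markov problem whose weights are the *ridge sums* $\sum_{j=1}^N f_j\circ\ell_j$. In tomography the positivity sets of ridge sums are called additive [1, 2].

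Lorentz [12] characterized the sets determined by two X-rays, and showed that no finite set of directions determines all sets. Giering [5] proved that a plane convex body is distinguished from all other *convex bodies* by three X-rays, chosen according to the body. Gardner and McMullen [4] found four fixed directions that do this for every convex body. Against arbitrary measurable competitors, Gardner [2] treated ellipses and certain "inscribable" convex sets; see also [3, Chap. 2]. We know of no earlier bound for general smooth sets, against all densities, that depends only on the number of intervals. The case $k=1$ below extends Giering's theorem, for smooth bodies, to all competing densities.

The number $2k+1$ is easy to predict. As $N$ directions coalesce, divided differences of the X-rays yield the first $N$ power moments on every line in the limiting direction, and the Haar argument applies line by line. For distinct directions, however, the lines are coupled, and making a ridge sum vanish on the boundary of $E$ is a problem with small divisors. Most of the work concerns this difficulty.

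As in [11], the square root cannot be improved.

EXAMPLE. Let $E=\{\rho>0\}$ be nonempty and bounded, with $\rho$ smooth and $\nabla\rho\ne0$ where $\rho=0$. Fix finitely many directions and a boundary point at which none is tangent. Take a smooth bump $0\le\psi\le1$ concentrated there, and set
$$x_t=\chi_E-\psi\,\operatorname{sign}(\rho)\,\chi_{\{|\rho|\le t\}}.$$
Then $0\le x_t\le1$, and $\|x_t-\chi_E\|_1$ has order $t$. Using $\rho$ as the variable of integration on each line shows that the X-ray errors are $O(t^2)$.

As in Giering's theorem, our directions depend on the set. The constant in the error bound is not explicit, and we do not treat corners or higher dimensions. Several tools are borrowed. Following chords in prescribed directions goes back to [4, 5], the estimate for expanding maps is of the kind introduced in [10], and the final sweep across the plane is modelled on Holmgren's uniqueness theorem.

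## 2. THE MAIN RESULT

Throughout, smooth means $C^\infty$. Let $E=\{\rho>0\}$ be nonempty, where $\rho:\mathbb R^2\to[-1,1]$ is smooth, equals $-1$ outside a bounded set, and has nonzero gradient on $\Gamma=\{\rho=0\}$. The set $E$ may have several components and holes.

THEOREM 2.1. *Let $\Theta$ be a nonempty open set of directions such that every line with direction in $\Theta$ meets $E$ in at most $k$ intervals. Put $N=2k+1$. Then there are linear forms $\ell_1,\dots,\ell_N$, whose level lines have directions in $\Theta$, and bounded smooth functions $f_j$ such that $F=\sum f_j\circ\ell_j$ satisfies*
$$\rho F\ge\rho^2\quad\text{on }\mathbb R^2. \tag{2.2}$$
*Furthermore, there is a constant $K$ such that every measurable $x:\mathbb R^2\to[0,1]$ with $R(x):=\sum_j\|X_{\ell_j}x-X_{\ell_j}\chi_E\|_1\le1$ satisfies*
$$\|x-\chi_E\|_1\le K\,R(x)^{1/2}. \tag{2.3}$$

The proof moves a convex broken line across the plane from left to right, with a vertex wherever it crosses $\Gamma$. Since $2k$ vertices require $2k+1$ edges, this accounts for the number of directions. The motion is obstructed where two new branches of $\Gamma$ appear, and the first lemmas deal with such points.

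Write points as $s=(u,v)$, and call a point of $\Gamma$ with vertical tangent a *fold*. Place the origin at a fold of nonzero curvature. There is a unique conic $u=c_1v^2+c_2uv+c_3u^2$, the osculating conic, from which $\Gamma$ differs, as a graph over the $v$-axis, by $Av^5+O(v^6)$. The fold is *opening* if $c_1>0$ and *closing* if $c_1<0$.

LEMMA 2.4. *After a rotation, the vertical direction lies in $\Theta$, and the folds are finite in number, have nonzero curvature, and lie on distinct vertical lines. Moreover, at each fold either $A\ne0$ or $\Gamma$ coincides locally with a conic.*

*Proof.* By Sard's theorem, $\Theta$ contains an interval of regular values of the tangent direction map. Over this interval there are finitely many points of tangency, each moving diffeomorphically with the direction.

The difference between the critical values of $u-tv$ at two such points has derivative in $t$ equal to minus the difference of their heights. Hence they share a tangent line only for isolated directions.

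The condition $A=0$ is a fifth-order differential equation, solved for the highest derivative, whose solutions are the conics. So each arc either is conic or has a subarc on which $A\ne0$. Shrinking the interval finitely many times gives the result. ∎

We take
$$\ell_j=u-t_jv,\qquad t_j=\varepsilon\tau_j,\qquad \tau_1<\dots<\tau_N,$$
where $\varepsilon$ is the reciprocal of a large integer. We impose two conditions on $\tau$.

* The ratio of any two consecutive gaps $\tau_{j+1}-\tau_j$ is irrational.
* For each such $\varepsilon$, whenever three consecutive directions are tangent to one of the conic arcs in Lemma 2.4, the two affine arclengths between the points of tangency have a Diophantine (irrational and non-Liouville) ratio.

The three points of tangency depend diffeomorphically on the three slopes, so almost every $\tau$ satisfies both conditions. Fix such a $\tau$.

By Whitney's theorem [15], a smooth even function has the form $g(r)=f(r^2)$ with $f$ smooth. Applying the identity $f'(r^2)=\frac12\int_0^1g''(\theta r)\,d\theta$ twice gives
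$$\|f\|_{C^2[0,\infty)}\le C\|g\|_{C^4}. \tag{2.5}$$
Let $w(z)=\exp(-3/(1-z^2))$ for $|z|<1$, and $w(z)=0$ otherwise.

LEMMA 2.6. *For all small $\gamma>0$, the function $\lambda\mapsto\int_{-\gamma}^{\gamma}w(\sqrt\lambda+z)\,dz$ has positive second derivative on $[0,(1+\gamma)^2)$.*

*Proof.* Let $f$ be this function divided by $2\gamma$, and put $g(r)=f(r^2)$. Choose $z_0<1$ with $w'<0<w''$ on $[z_0,1)$. For $z_0+\gamma\le r<1+\gamma$ we have
$$4r^2f''(r^2)=g''(r)-g'(r)/r>0.$$
As $\gamma\downarrow0$, (2.5) shows that $f$ converges in $C^2$ to $w(\sqrt\lambda)$, whose second derivative is positive on $[0,1)$. This covers the remaining values of $r$. ∎

For the next three lemmas, fix an opening fold and three consecutive directions, indexed by $-,0,+$. Extend the arc of $\Gamma$ near the fold to a smooth graph over the whole $v$-axis, with second derivative bounded below by a positive constant. Let $p$ minimize $\ell_0$ on this graph. For a constant $B$, use the coordinates
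$$y=\frac{v-v(p)}{B\varepsilon},\qquad \xi=\frac{\ell_0-\ell_0(p)}{c_1B^2\varepsilon^2}.$$

The three slopes $d\xi/dy$ are $2p_j$, where $p_-=-\alpha$, $p_0=0$, $p_+=\beta$. The numbers $\alpha,\beta>0$ are independent of $\varepsilon$, and $\alpha/\beta$ is irrational. Fix $B$ so large that $\alpha,\beta<1/20$ and Lemma 2.6 applies to both.

The graph becomes $\xi=\phi(y)$, and its osculating conic at $p$ becomes $\xi=\tilde\phi(y)$. After multiplying $A$ by a nonzero constant, we have
$$\phi=y^2+O(\varepsilon),\qquad \phi=\tilde\phi+A\varepsilon^3y^5+O(\varepsilon^4). \tag{2.7}$$
Such estimates are understood in every $C^r$ norm on every bounded interval. Either $A\neq0$, or we are in the *conic case*, where $\phi=\tilde\phi$ on any given bounded interval for small $\varepsilon$.

Let $\lambda_j=\xi-2p_jy+\text{const}$, normalized to have minimum zero on the graph. Let $T_j$ be the smooth involution of the $y$-axis that exchanges the ends of each chord in direction $j$. Then $T_jy=2p_j-y+O(\varepsilon)$, and $\lambda_j=(y-p_j)^2+O(\varepsilon)$ on the graph.

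Put $m=\beta-\alpha$ and $H=(T_-T_0T_+)^2$. The map $H$ measures the failure of Pascal's hexagon theorem.

LEMMA 2.8. *In the conic case, $H$ is the identity on any given bounded interval for small $\varepsilon$. Otherwise, for a constant $c\ne0$,*
$$H(y)=y+c\,\varepsilon^3(y-m)+O(\varepsilon^4).$$

*Proof.* On a conic, parametrized by affine arclength, each chord is parallel to the tangent at the mean of its parameters. The corresponding involutions $\tilde T_j$ are therefore reflections in that parameter. A product of three is again a reflection, and its square is the identity.

In general, $y'=T_jy$ solves $(\phi(y)-\phi(y'))/(y-y')=2p_j$. Hence (2.7) gives
$$T_jy=\tilde T_jy-A\varepsilon^3q_j(y-p_j)+O(\varepsilon^4),\qquad q_j(r)=5p_j^4+10p_j^2r^2+r^4 .$$
Start from $y=m+z$. Up to sign, the limiting values of $r$ at the six steps are
$$\alpha-z,\quad \alpha+\beta-z,\quad \beta-z,\quad \alpha+z,\quad \alpha+\beta+z,\quad \beta+z,$$
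and the error at step $i$ enters $H$ with sign $(-1)^{6-i}$. Since
$$q_j(r+z)-q_j(r-z)=40p_j^2rz+8r^3z+8rz^3,$$
the signed sum is
$$40\alpha\beta(\alpha+\beta)z+8\big(\alpha^3+\beta^3-(\alpha+\beta)^3\big)z=16\alpha\beta(\alpha+\beta)z .$$
Thus $c=-16A\alpha\beta(\alpha+\beta)$. ∎

Choose $1+|m|<L_0<L<1+\alpha+\beta$, and put $J_0=[-L_0,L_0]$ and $J=(-L,L)$. Write $\|\cdot\|$ for the $C^3$ norm, and $T_*\nu=(\nu\circ T^{-1})\,|(T^{-1})'|$. We consider representations
$$\mu=\sum_{j\in\{-,0,+\}}(\zeta_j-T_{j*}\zeta_j),\qquad \zeta_j,\ T_{j*}\zeta_j\in C_c^\infty(J). \tag{2.9}$$
Let $[\mu]$ be the infimum of $\sum\|\zeta_j\|$ over these, with $[\mu]=\infty$ if there are none. This quantity is subadditive. Suppose that $W$ is a product of the $T_j$, and that $\nu$ and its successive images are supported in $J$. Telescoping then bounds $[\nu-W_*\nu]$ by the sum of their norms.

Let $\nu_0(y)=w(y-m)$.

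LEMMA 2.10. *For small $\varepsilon$, every smooth $\mu$ supported in $J_0$ with $\int\mu=0$ has $[\mu]<\infty$. Moreover $[\nu_0-H_*\nu_0]\to0$ as $\varepsilon\to0$.*

*Proof.* In the conic case the second statement is trivial. For the first, work in affine arclength, normalized to vanish at $y=0$ and to converge to $y$. Choose a symmetric interval $J'$ between $J_0$ and $J$. Products of $T_0$ with $T_\pm$ give translations by $b_1\approx2\alpha$ and $b_2\approx2\beta$, and $b_2/b_1$ is Diophantine.

Let $\tilde\mu$ be the $b_1$-periodization of $\mu$. Fourier series give a smooth $b_1$-periodic solution of $\tilde\nu-\tilde\nu(\cdot-b_2)=\tilde\mu$. Choose $\nu\in C_c^\infty(-b_1,b_1)$ with periodization $\tilde\nu$. Then $\mu_1=\mu-\nu+\nu(\cdot-b_2)$ has periodization zero. Hence
$$\mu_1=\zeta-\zeta(\cdot-b_1),\qquad \zeta=\sum_{i\ge0}\mu_1(\cdot-ib_1).$$
The functions $\nu,\zeta$ and their indicated translates are supported in $J'$, so $[\mu]<\infty$.

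Now suppose $A\ne0$. Take a small $\delta>0$ in the dense group $2\alpha\mathbb Z+2\beta\mathbb Z$. Fix $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$, and put $\psi_i(y)=\psi((y-m)/\delta-i)$.

For each of the $O(1/\delta)$ indices $i$ with $\operatorname{supp}\psi_i$ meeting $J_0$, choose a product $W_i$ of the $T_j$, by a rule independent of $\varepsilon$, that converges to translation by $-i\delta$. We may require all successive images of $\operatorname{supp}\psi_i$ to lie in $J$. Indeed, first move this interval to the centre by steps $\pm2\alpha$. Then order the remaining steps $\pm2\alpha,\pm2\beta$ so as to move towards the centre whenever possible.

Define $\Pi\mu=\sum_iW_{i*}(\psi_i\mu)$. For smooth $\mu$ supported in $J_0$,
$$[\mu-\Pi\mu]\le C_\delta\|\mu\|,\qquad \Pi\mu\to\psi_0\sum_i\mu(\cdot+i\delta)\quad(\varepsilon\to0). \tag{2.11}$$

Let $\hat H$ be $H$ if $c>0$ and $H^{-1}$ if $c<0$. Let $n$ be the integer part of $\log(1/(2\delta))/(|c|\varepsilon^3)$. Uniformly for $i\le n$, the iterate $\hat H^i$ differs by $O_\delta(\varepsilon)$ from dilation about $m$ by the factor $(1+|c|\varepsilon^3)^i$. For the values this follows from Lemma 2.8 and Gronwall's inequality. For the derivatives it follows, by induction on their order, from
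$$\log(\hat H^i)'=\sum_{l<i}\log\hat H'\circ\hat H^l .$$
Thus $Q=\hat H^n_*\Pi$ preserves integrals and support in $J_0$, and
$$[\mu-Q\mu]\le C_\delta\,\varepsilon^{-3}\|\mu\|.$$

We claim that $Q$ contracts functions of integral zero. Write $Q\mu=\sum_ia_i\cdot(\mu\circ\Phi_i)$, where $\Phi_i=(\hat H^nW_i)^{-1}$ and $a_i=(\psi_i\circ\Phi_i)\Phi_i'$. In $C^3(J)$,
$$\Phi_i\to m+2\delta(y-m)+i\delta,\qquad a_i\to2\delta\,\psi(2(y-m)).$$
Differentiate $Q\mu$ at most three times. Each term in which $\mu$ is differentiated carries a derivative of $\Phi_i$, so these terms total $(O(\delta)+o(1))\|\mu\|$. The other terms total, up to $o(1)\|\mu\|$, a bounded multiple of the Riemann sum
$$\delta\sum_i\mu(m+2\delta(y-m)+i\delta).$$
This is $O(\delta)\|\mu\|$ when $\int\mu=0$. Fixing $\delta$ small, we obtain $\|Q\mu\|\le\frac12\|\mu\|$ for all small $\varepsilon$.

For fixed $\varepsilon$ and $r\ge4$, the same formula gives
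$$\|Q\mu\|_{C^r}\le\tfrac12\|\mu\|_{C^r}+C_r\|\mu\|_{C^{r-1}}.$$
By induction on $r$, the series $\bar\mu=\sum_{i\ge0}Q^i\mu$ converges in every $C^r$. Since $\mu=\bar\mu-Q\bar\mu$, we have $[\mu]\le C\varepsilon^{-3}\|\mu\|$, with $C$ independent of $\varepsilon$.

Finally, put $\mu_\varepsilon=\nu_0-H_*\nu_0$. By Lemma 2.8, $\varepsilon^{-3}\mu_\varepsilon\to\mu^*=c\,((y-m)\nu_0)'$. Apply (2.11) to $\mu_\varepsilon$ with a new value $\delta'$ in place of $\delta$, and then apply the bound just proved to $\Pi\mu_\varepsilon$. This gives
$$\limsup_{\varepsilon\to0}\,[\mu_\varepsilon]\le C\,\Big\|\psi\Big(\frac{\cdot-m}{\delta'}\Big)\sum_i\mu^*(\cdot+i\delta')\Big\|,$$
with $C$ independent of $\delta'$. The function $\mu^*$ is smooth, compactly supported, and has integral zero. By Poisson summation, the right side therefore tends to zero with $\delta'$. ∎

The point of the next result is the convexity of $f_\pm$. It will fix the sign of a ridge sum along each line in the middle direction.

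LEMMA 2.12. *For small $\varepsilon$ there are numbers $e_\pm\in(1,6/5)$ with the following properties.*

(a) *There are smooth functions $f_-,f_0,f_+$ on $\mathbb R$ such that $f_-(\lambda_-)+f_+(\lambda_+)=f_0(\lambda_0)$ on the graph, $f_\pm''>0$ on $(-\infty,e_\pm)$, and $f_\pm=0$ on $[e_\pm,\infty)$.*

(b) *Every smooth function on the graph supported in $|y|<9/10$ equals $g_-(\lambda_-)+g_+(\lambda_+)-g_0(\lambda_0)$ there, where the $g_j$ are smooth and $g_\pm$ vanishes near $[e_\pm,\infty)$.*

*The functions $f_0$ and $g_0$ vanish on $[2,\infty)$.*

*Proof.* For smooth $\nu$ supported in $[-2,2]$, the primitive
$$\int_{-\infty}^y(\nu-T_{j*}\nu)=\int_{-\infty}^y\nu+\int_{-\infty}^{T_jy}\nu-\int\nu$$
is $T_j$-invariant. The signed square root of $\lambda_j$ is a smooth coordinate on the graph, converging to $y-p_j$, in which $T_j$ is a change of sign. By Whitney's theorem and (2.5), the primitive equals $(P_j\nu)(\lambda_j)$, where $P_j\nu$ is smooth and $\|P_j\nu\|_{C^2[0,\infty)}\le C\|\nu\|$ uniformly in $\varepsilon$.

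For $\zeta_j$ as in (2.9), the function $P_+\zeta_+$ vanishes beyond $(L-\beta)^2+o(1)$, and $P_-\zeta_-$ vanishes beyond $(L-\alpha)^2+o(1)$. These limits are less than $(1+\alpha)^2$ and $(1+\beta)^2$ respectively.

Let $\nu_1,\dots,\nu_6$ be the successive images of $\nu_0$ under $T_+,T_0,T_-,T_+,T_0,T_-$. By Lemma 2.10, we can represent $\nu_0-\nu_6$ as in (2.9) with $\|\zeta_j\|\to0$. On $[0,\infty)$ put
$$f_+=P_+(\nu_0+\nu_3-\zeta_+),\qquad f_-=P_-(\nu_2+\nu_5-\zeta_-),\qquad f_0=-P_0(\nu_1+\nu_4-\zeta_0).$$
The identity in (a) follows by telescoping.

Both $P_+\nu_0$ and $P_+\nu_3$ converge in $C^2$ to the function of Lemma 2.6 with $\gamma=\alpha$. So $f_+''>0$ on any fixed compact part of $[0,(1+\alpha)^2)$, for small $\varepsilon$.

Near $\lambda=(1+\alpha)^2$, the correction $P_+\zeta_+$ vanishes, and only the lower end of the chord can meet the support of $\nu_0$ or $\nu_3$. Each of the two main terms therefore has the form $\int_{\kappa(\lambda)}^\infty w$, where $\kappa$ converges smoothly to $\sqrt\lambda-\alpha$. Its second derivative is
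$$-w'(\kappa)\kappa'^2-w(\kappa)\kappa''.$$
Now $-w'(z)/w(z)\to\infty$ as $z\uparrow1$. Hence, on a fixed neighbourhood of $(1+\alpha)^2$, this expression is positive wherever $\kappa<1$, and the term vanishes from then on.

This proves the claim for $f_+$ on $[0,\infty)$, with $e_+\to(1+\alpha)^2$. The same argument gives $f_-$, with $e_-\to(1+\beta)^2$. Extend all three functions smoothly to $\mathbb R$, keeping $f_\pm''>0$.

For (b), represent the derivative of the given function as in (2.9), and take $g_\pm=P_\pm\zeta_\pm$ and $g_0=-P_0\zeta_0$. The last statement follows from the two identities, since $|y|>1$ and $\lambda_\pm>6/5$ at points of the graph with $\lambda_0\ge2$. ∎

We return to the whole set $E$. From now on, ridge sums are smooth and use only $\ell_1,\dots,\ell_N$. Let $S$ be any compact set containing $\bar E$ in its interior. How small $\varepsilon$ must be will not depend on $S$.

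Let $\mathcal K$ be the convex cone of smooth functions $\varphi$ for which some ridge sum $F$ satisfies $\rho(F-\varphi)\ge0$ on $S$. Call a point of $S$ *good* if all smooth functions supported in some neighbourhood of it belong to $\mathcal K$. The remaining points form a compact set $Z$. By a partition of unity, every smooth function vanishing near $Z$ belongs to $\mathcal K$. We shall show that $Z$ is empty, so that $\rho\in\mathcal K$.

A *barrier* is a ridge sum $G$ with $\rho G\ge0$ near $Z$. The quotient $G/\rho$ is then smooth near $Z$, and we call $G$ *strict* where this quotient is positive.

LEMMA 2.13. *Let $G$ be a barrier, $\varphi$ a smooth function, and $F$ a ridge sum equal to $\varphi$ on $\Gamma$ near $Z$. If $G$ is strict on $Z\cap\operatorname{supp}(F-\varphi)$, then $\varphi\in\mathcal K$. In particular, $G$ is strict at no point of $Z\setminus\Gamma$.*

*Proof.* The quotient $(F-\varphi)/\rho$ is smooth near $Z$. By compactness, for large $M$ the function $h=F+MG-\varphi$ satisfies $\rho h\ge0$ on a neighbourhood of $Z$. Take a cutoff $0\le\chi\le1$ supported in that neighbourhood and equal to $1$ near $Z$. Then
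$$\varphi=(F+MG)+(-\chi h)+(\chi-1)h,$$
and all three terms lie in $\mathcal K$. For the last statement take $F=0$. ∎

A *ramp with end $e$* is a smooth function $f$ with $f'<0$ on $(-\infty,e)$ and $f=0$ on $[e,\infty)$. The functions $f_\pm$ above are ramps. For any ramp,
$$\frac{f(\lambda)-f(\lambda')}{\lambda'-\lambda}\ge0,\quad\text{with strict inequality if }\min(\lambda,\lambda')<e. \tag{2.14}$$
On the diagonal the quotient is read as $-f'(\lambda)$.

A *front* is an intersection $C$ of half-planes $\{\ell_j\ge c_j\}$, over a nonempty set of indices. Its boundary is a broken line whose edges have increasing indices from bottom to top. Consider a vertex $p\in\Gamma$ joining edges with indices $j<j'$.

* It is a *crossing* vertex if $\ell_j$ and $\ell_{j'}$ have nonzero derivatives of the same sign along $\Gamma$ at $p$.
* It is a *touching* vertex if $\Gamma$ is tangent at $p$ to a level line of some $\ell_{j^*}$ with $j<j^*<j'$.

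The front is *regular* if its boundary meets $\Gamma$ only in crossing vertices and at most one touching vertex.

LEMMA 2.15. *A regular front containing $Z$ contains $Z$ in its interior. Consequently, if the constants $c_j$ move continuously through regular fronts and the first front contains $Z$, then they all do.*

*Proof.* Number the edges from the bottom, and let $\sigma_i$ be the sign of $\rho$ on the open edge $i$. Choose $\lambda_i$, vanishing on that edge, by composing its linear form with an increasing diffeomorphism of $\mathbb R$. We make these choices successively, as follows.

At a crossing vertex, arrange that $\lambda_{i+1}=\lambda_i$ on $\Gamma$ nearby. Then $\sigma_{i+1}=-\sigma_i$, and $\rho$ is locally a positive multiple of $\sigma_i(\lambda_{i+1}-\lambda_i)$.

At a touching vertex $p$, put $\lambda_*=\ell_{j^*}-\ell_{j^*}(p)$, which is positive on $C\setminus\{p\}$. Near $p$, the set $C\setminus\{p\}$ lies to the right of $\Gamma$, so $\sigma_{i+1}=\sigma_i$. The two edge forms have derivatives of opposite signs along $\Gamma$. We can therefore choose $\lambda_{i+1}$ so that
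$$\Psi=M\lambda_*-\lambda_i-\lambda_{i+1}$$
vanishes on $\Gamma$ near $p$. The gradient of $\lambda_{i+1}$ at $p$ does not depend on $M$. For large $M$ we have $\partial_u\Psi(p)>0$, so $\sigma_i\Psi/\rho>0$ near $p$.

Take a ramp $f$ with a small end $\delta>0$, such that $f(\lambda)=f(0)-\lambda$ near zero. Put
$$G=\sum_i\sigma_if(\lambda_i).$$
As $\delta\downarrow0$, the set $C\cap S\cap\{\lambda_i\le\delta\}$ shrinks to the part of edge $i$ in $S$. Thus near a crossing vertex only two terms survive, and (2.14) applies. Elsewhere near $C\cap S$, except at a touching vertex, each surviving term has the sign of $\rho$.

If there is a touching vertex, add to $G$ the term
$$-\sigma_i\chi(\lambda_*)\,(2f(0)-M\lambda_*),$$
where $0\le\chi\le1$ equals $1$ near zero and has very small support. On the part of $C$ affected we have $\sigma_iG\ge\Psi$, and equality holds in a neighbourhood of $p$. In either case $G$ is a barrier, strict at each point of $Z$ where some $\lambda_i<\delta$.

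By Lemma 2.13, it remains to show that the vertices on $\Gamma$ are good. Let $\varphi$ be supported very near the vertex joining edges $i$ and $i+1$. Suppose first that no touching vertex lies strictly below it. Locally on $\Gamma$, write $\varphi=\sigma_ig(\lambda_i)$ with $g\in C_c^\infty(-\delta,\delta)$, and set
$$F=\sum_{l\le i}\sigma_lg(\lambda_l).$$
The terms cancel on $\Gamma$ near each lower crossing vertex, so Lemma 2.13 gives $\varphi\in\mathcal K$. If a touching vertex does lie below, use the edges $l\ge i+1$ instead.

Finally, along a path of regular fronts, the set of parameters at which the front contains $Z$ is both closed and open. ∎

Fix $V$ with $\bar E\subset\{|v|<V\}$. By Lemma 2.4, each $u_0$ has a strip $|u-u_0|\le d$ in which $\Gamma$ consists of $q$ smooth graphs over the $u$-axis, called *sheets*, and at most one further arc. That arc has nonzero curvature and a fold on the line $u=u_0$. We may assume that these pieces lie in disjoint horizontal bands. Counting intersections with nearby vertical lines gives
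$$q+1\le N\quad\text{if there is no fold},\qquad q+3\le N\quad\text{if there is one.}$$
This is the only use of the hypothesis on $k$.

We build fronts in the strip from *central lines*. If there is a fold, with $a$ sheets below it, these have indices $a+1,a+2,a+3$. Otherwise there is one central line, of index $1$. To *complete* them, follow the last central line upward, raising the index by one at each sheet, and follow the first downward, lowering the index by one at each sheet.

For small $\varepsilon$, each broken line used below meets every sheet exactly once, at a crossing vertex. For $|v|\le V$ it stays within $O(\varepsilon)$ of a vertical line. Its lowest edge has index $1$.

At an opening fold, identify $a+1,a+2,a+3$ with $-,0,+$, and take $\lambda_{a+1},\lambda_{a+2},\lambda_{a+3}$ as in Lemma 2.12. For the other $j\le q+3$, define $\lambda_j$ successively by composing $\ell_j$ with an increasing diffeomorphism. We require consecutive $\lambda_j$ to agree, for $|u-u_0|\le d/2$, on the sheet where their edges meet.

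LEMMA 2.16. *Suppose the strip contains an opening fold and $\varepsilon$ is small. If $\lambda_j\ge0$ on $Z$ for all $j\le q+3$, then $\lambda_j>1/2$ on $Z$ for all these $j$.*

*Proof.* Put $f_j=f_-$ for $j\le a+1$, $f_{a+2}=f_0$, and $f_j=f_+$ for $j\ge a+3$. Let
$$G=\sum_{j=1}^{q+3}(-1)^jf_j(\lambda_j).$$

Consider $s\in Z$. Terms with $\lambda_j(s)>2$ vanish near $s$. If $\lambda_j(s)\le2$, then $s$ is within horizontal distance $O(\varepsilon^2)$ of the line $\lambda_j=0$. The slopes differ by amounts of order $\varepsilon$, so the height of $s$ is within $O(\varepsilon)$ of the heights occupied by edge $j$ of the front $\bigcap_i\{\lambda_i\ge0\}$.

Fix small disjoint discs, independent of $\varepsilon$, about the points of $\Gamma$ on $u=u_0$. If $s$ is outside these discs, at most one term survives. Its index satisfies $j\ne a+2$, and $\rho(s)$ has sign $(-1)^j$. In a disc on a sheet, only the two adjacent terms survive, and (2.14) applies.

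In the disc at the fold, $G=(-1)^{a+1}\Phi$ near $s$, where
$$\Phi=f_-(\lambda_-)+f_+(\lambda_+)-f_0(\lambda_0),$$
and $\rho$ has sign $(-1)^{a+1}$ to the left of the arc. On a line $\lambda_0=\text{const}>0$, the function $\Phi$ is convex and vanishes at both ends of the chord. It is therefore nonpositive on the chord and nonnegative off it.

If $\Phi_{yy}>0$ somewhere on the closed chord, then its ends are the only zeros of $\Phi$ on the line, and they are simple. Also $\Phi>0$ at any point off the chord where $\Phi_{yy}>0$. On the tangent line $\lambda_0=0$, convexity gives $\Phi>0$ away from the point of tangency. At that point, differentiating $\Phi(\phi(y),y)=0$ twice gives $\Phi_\xi\phi''=-\Phi_{yy}<0$.

Thus $G$ is a barrier. It is strict at $s\in Z$ in each of two cases:

* for some $j\neq a+2$, the value $\lambda_j(s)$ is less than the end of the ramp $f_j$;
* the line through $s$ in the middle direction meets the graph at a point where $\lambda_-<e_-$ or $\lambda_+<e_+$.

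Suppose now that $s\in Z$ and some $\lambda_j(s)\le1/2$. Then $G$ is strict at $s$, so $s\in\Gamma$ by Lemma 2.13. Let $\varphi$ be supported very near $s$.

If $s$ is on the $i$th sheet and $i\le a$, write $\varphi=(-1)^ig(\lambda_i)$ on that sheet, with $g\in C_c^\infty(-1,1)$. Take $F=\sum_{j\le i}(-1)^jg(\lambda_j)$. For a sheet above the fold, sum upward instead.

If $s$ is on the arc, then $|y|<9/10$ there. Apply Lemma 2.12(b) to $(-1)^{a+1}\varphi$, and form $F$ from $g_-,g_0,g_+$ just as $G$ was formed from $f_-,f_0,f_+$. By the identity in (b), a point of $Z$ in the support of $g_0(\lambda_0)$ falls under the second case above. A point of $Z$ in the support of any other term falls under the first.

In all cases $F=\varphi$ on $\Gamma$ near $Z$, and Lemma 2.13 gives $\varphi\in\mathcal K$. So $s$ is good, a contradiction. ∎

*Proof of Theorem 2.1.* Define
$$D(c)=\{(u,v):\ u\ge c+t_N(v-V)^+-t_1(-V-v)^+\}.$$
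We claim that for each strip, and small $\varepsilon$,
$$Z\subset D(u_0-d/4)\quad\Longrightarrow\quad Z\subset D(u_0+d/4). \tag{2.17}$$
We move completed fronts from $u=u_0-d/2+O(\varepsilon)$ to $u=u_0+d/2+O(\varepsilon)$, their positions being measured in $|v|\le V$. The first contains $D(u_0-d/4)$, and hence $Z$.

If there is no fold, translate the central line and apply Lemma 2.15.

At a closing fold, move the middle line to the right. While it cuts the arc twice, draw lines $a+1$ and $a+3$ through the lower and upper intersections respectively. These are crossing vertices, since the slope $du/dv$ of the arc exceeds $t_{a+2}$ at the lower one and is less than $t_{a+2}$ at the upper one. By concavity, the broken line meets the arc nowhere else. At tangency, the middle edge shrinks to a touching vertex. After that, translate all three lines to the right. All these fronts are regular, so Lemma 2.15 applies.

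At an opening fold, first use the central lines $\lambda_j=c$, with $c$ increasing to zero. For $c<0$ they miss the arc, and the fronts are regular. In the limit, $\lambda_j\ge0$ on $Z$ for all $j$, and Lemma 2.16 gives $\lambda_j>1/2$ on $Z$.

Now take the middle line $\lambda_0=1/4$, and draw the other two central lines through the ends of its chord, where $y=\pm1/2+o(1)$. Every edge of the completed front has $\lambda_j<1/2$, so this front contains $Z$. The slope of the arc is less than $t_{a+1}$ at the lower end of the chord and greater than $t_{a+3}$ at the upper end. By convexity the front is regular, and it stays so as the chord moves to the right. Apply Lemma 2.15 again.

If the top edge of the final front has index less than $N$, add a half-plane $\{\ell_N\ge c_N\}$, with $c_N$ so negative that it contains $S$. Increase $c_N$ until the new vertex descends to height $V$. These fronts are regular too. In every case the last front lies in $D(u_0+d/4)$, which proves (2.17).

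Finitely many intervals $(u_0-d/4,u_0+d/4)$ cover all points within distance $2$ of the projection of $\bar E$ on the $u$-axis. Elsewhere we may use strips with $d=1$ and no sheets. Hence one small $\varepsilon$ serves everywhere, and it also puts all $N$ directions in $\Theta$. If $Z$ were nonempty, there would be a largest $c$ with $Z\subset D(c)$, contrary to (2.17). So $Z$ is empty, and some ridge sum $F$ satisfies (2.2) on $S$.

Take $S=\{|\ell_1|\le M,\ |\ell_2|\le M\}$, with $M$ so large that $|\ell_1|,|\ell_2|<M-1$ on $\bar E$. Cut off each $f_j$ outside $\ell_j(S)$, so that it is bounded. Let $\theta\ge0$ be smooth, zero on $[1-M,M-1]$, and equal to $1$ outside $[-M,M]$. Subtracting a large multiple of $\theta\circ\ell_1+\theta\circ\ell_2$ from $F$ gives (2.2) on the whole plane.

The error bound now follows as in [11]. Put $h=\chi_E-x$, which is integrable since $R(x)$ is finite. As $h\rho\ge0$,
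$$\int|h|\,|\rho|\le\int hF=\sum_j\int f_j\,X_{\ell_j}h\le CR(x).$$
For $0<t\le1/2$, the set $\{|\rho|\le t\}$ has measure at most $C't$. Hence $\|h\|_1\le C't+CR(x)/t$. Take $t=R(x)^{1/2}/2$, or let $t\downarrow0$ if $R(x)=0$, to obtain (2.3). ∎

Every smooth $E$ satisfies the hypothesis for some $k$. Indeed, the number of points of tangency, averaged over directions, is $\pi^{-1}\int_\Gamma|\kappa|$, where $\kappa$ is the curvature. On some interval of regular directions this number is a constant $n$ no larger than its average. The points of tangency cut $\Gamma$ into $n$ monotone arcs, so we may take $2k\le n$. Thus at most
$$1+\frac1\pi\int_\Gamma|\kappa|$$
X-rays are needed. For a smooth convex body this number is three.

We end by showing that $2k+1$ cannot be reduced, even if directions outside $\Theta$ are allowed.

EXAMPLE. Fix $k\ge1$, and put
$$n=2k,\qquad T=\cot\frac{\pi}{2n+2},\qquad \eta=\frac1{4n^2T}.$$
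Let $P$ be the union of the $k$ ellipses
$$u^2+4(v/\eta-i)^2<1,\qquad i=1,3,\dots,n-1.$$
Let $E$ consist of $n+1$ copies of $P$, rotated through the angles $\pi l/(n+1)$ and translated by $(5l,0)$, for $l=0,\dots,n$. A nearly vertical line meets at most one copy, so $E$ satisfies the hypothesis of Theorem 2.1.

*For any $2k$ directions, there is a measurable set that has the same X-rays as $E$ and differs from $E$ on a set of positive measure.*

Each direction makes an angle less than $\pi/(2n+2)$ with the long axes of at most one copy. So, in the coordinates of some copy, the directions are given by forms $u-t_jv$ with distinct $t_j\in[-T,T]$.

We use the formula of Harish-Chandra [7] and Itzykson and Zuber [8]. For real diagonal $n\times n$ matrices $A,B$ with entries $a_j,b_l$, and complex $z$,
$$\det(e^{za_jb_l})=\gamma_n\,z^{n(n-1)/2}\,\Delta(a)\Delta(b)\int_{U(n)}e^{z\operatorname{tr}(AUBU^*)}\,dU .$$
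Here $\gamma_n>0$ is a constant, $\Delta(a)=\prod_{j<l}(a_l-a_j)$, and $dU$ is Haar probability measure on the unitary group.

Take $a_j=-t_j$. For $i=0,\dots,n$, let $b^{(i)}$ be the list $0,\eta,\dots,n\eta$ with $i\eta$ omitted. Let $\mu_i$ be $\Delta(b^{(i)})$ times the distribution of $\operatorname{tr}(AUB^{(i)}U^*)$. This is a nonzero positive measure, supported in $|u|\le n^2T\eta=1/4$. Put
$$\mu=\sum_{i=0}^n(-1)^i\,\mu_i\otimes\delta_{i\eta}.$$
For $z\ne0$, the integral $\int e^{z(u-t_jv)}\,d\mu$ is a multiple of
$$\sum_{i=0}^n(-1)^ie^{-zt_ji\eta}\,\det\big(e^{-zt_rl\eta}\big)_{1\le r\le n,\ l\ne i}.$$
This is the expansion of a determinant with two equal rows, so it vanishes. Thus all $n$ projections of $\mu$ are zero.

The negative part of $\mu$ is supported inside $E$, and its positive part outside $\bar E$. Convolving $\mu$ with a sufficiently small and narrow nonnegative bump gives a nonzero function $h$, with zero X-rays, such that $0\le\chi_E+h\le1$.

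The densities with the same X-rays as $\chi_E$ therefore form a convex, weak-star compact set with more than one element. By the Krein–Milman theorem it has an extreme point $x\ne\chi_E$. The usual switching argument (compare [6, 12]) shows that $x$ is a characteristic function. Otherwise $\delta\le x\le1-\delta$ on a set of positive measure, for some $\delta>0$. Choose short vectors in the $n$ directions, with distinct subset sums. That set then contains $2^n$ disjoint translates, by these sums, of some set of positive measure. Adding $\delta$ on the translates indexed by even subsets and $-\delta$ on the others, or the reverse, leaves all $n$ X-rays unchanged. This contradicts extremality.
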